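# Polynomially Competitive Online Algorithms for Euclidean Fixed-Radius Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning systems often summarize their data by prototypes that cannot be moved once created. The basic model of this task is online unit covering. Points of $\mathbb R^d$ arrive one at a time, each must lie within distance $1$ of an irrevocably opened center, and the number of centers is compared with the offline optimum $k$. In Euclidean space the best known competitive ratio is $O(1.321^d)$ and the best lower bound is $d+1$, which leaves open whether exponential growth is necessary. We show that it is not.

We first give a dimension-free randomized algorithm with radius $\sqrt{1+1/h}$ and ratio $O(h\log(2hk)\log n)$ on $n$ points. For $h=\Theta(d)$, a small random shift of the centers removes the excess radius. We then eliminate the dependence on $n$ and $k$, obtaining a deterministic algorithm with radius exactly $1$ and ratio $O(d^2\log^2 d)$. A randomized variant has ratio $O(d\log d\log n)$, which we prove optimal up to logarithmic factors on streams of length polynomial in $d$. Finally, we determine the optimal deterministic ratio of every norm up to a polynomial.

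## 1 Introduction

Clustering with a prescribed radius is one of the oldest ways to learn prototypes from a stream. The leader algorithm [Hartigan, 1975] turns each point that is far from all current prototypes into a new one. Charikar et al. [2004] began the competitive analysis of this task under the name *dual clustering*, and it is now called *online unit covering*. It is the counterpart of $k$-center in which the radius is fixed and the number of centers is minimized.

Feature vectors usually have many coordinates, so the main question is how the competitive ratio depends on the dimension. Under the $\ell_\infty$ norm the optimal deterministic ratio is $2^d$ [Dumitrescu and Tóth, 2022]. Under the Euclidean norm, Dumitrescu et al. [2020] proved that it lies between $d+1$ and $O(1.321^d)$. To our knowledge, no subexponential ratio has been obtained since, even with randomization.

Related geometry appears in the work of Lin et al. [2026] on fair $k$-center. They observe that an optimal ball holds at most $h$ points at mutual distance above $\sqrt{2+2/h}$ times its radius, in any dimension. Separated sets therefore give small pools of candidate centers, from which a combinatorial routine selects a solution. Our algorithms also select from pools of candidates, but irrevocably. Measuring separation from a running average halves the squared threshold to $1+1/h$. Once $h$ is of order $d$, the curvature of the ball absorbs the remaining excess.

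### 1.1 Related Work

**Online Covering and Clustering.** Charikar et al. [2004] gave ratio $O(2^d d\log d)$ and a lower bound of $\Omega(\log d/\log\log\log d)$. Dumitrescu et al. [2020] obtained $O(1.321^d)$ by bounding the leader algorithm through the kissing number. Their lower bound $d+1$ concerns deterministic algorithms. Polynomial ratios are known in lattice versions: for integer inputs under $\ell_\infty$, by iterative reweighting [Dumitrescu and Tóth, 2022], and when the algorithm and the optimum must both use integer centers [De and Singh, 2024].

**Online Set Cover.** For a known finite set system, Alon et al. [2009] achieve a ratio proportional to the product of the logarithms of the numbers of sets and elements. We use their weight doubling and a version of their potential function. Their theorem does not apply directly, since our set system is infinite and discretizing it changes the radius.

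**Separated Sets and Geometric Covering.** The packing bound used by Lin et al. goes back to Rankin [1955]. Our averaged version is proved by the Frank–Wolfe recurrence known from coresets for balls [Bădoiu and Clarkson, 2003; Clarkson, 2010]. Indexing experts by subsequences of mistakes follows Ben-David et al. [2009]. Covering a net by slightly shrunken random translates is a classical device in the tradition of Rogers [1957], and our shifts are a quantitative form of fractional illumination [Naszódi, 2009].

### 1.2 Our Contribution

Our results are as follows.

- A randomized algorithm with radius $\sqrt{1+1/h}$ and ratio $O(h\log(2hk)\log n)$ in every dimension. It runs in polynomial time for fixed $h$ (Theorem 1).
- **A deterministic $O(d^2\log^2 d)$-competitive algorithm for Euclidean online unit covering**, with no enlargement of the radius, and a randomized $O(d\log d\log n)$-competitive one (Theorem 4). The previous ratio was $O(1.321^d)$.
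- Lower bounds for randomized algorithms: $d+1$ in general, and $\Omega(\min\{h,d/\log d\})$ at radius $\sqrt{1+1/h}$ on at most $d$ points (Theorems 5 and 6).

The appendices give polynomial ratios for every fixed $\ell_p$ with $p<\infty$ and characterize the norms that admit such ratios.

We do not determine the exact exponent of $d$ for unrestricted streams, which remains between $1$ and $2$. Our radius-$1$ algorithms also take at least exponential time in $d$. They bound the cost of deciding online, and we make no claim of efficiency for them.

## 2 Preliminary

The norm $\|\cdot\|$ is Euclidean unless stated otherwise, and $B(x,r)$ is the closed ball of radius $r$ about $x$. For a weight function $w$ we write $w(A)=\sum_{c\in A}w(c)$. In asymptotic bounds we assume $n,d\ge2$.

### 2.1 Problem Statement

The input is a stream $S=(p_1,\dots,p_n)$ in $\mathbb R^d$. Let $k$ be the least number of unit balls, with arbitrary centers, that cover $S$. Fix optimal centers $o_1,\dots,o_k$ and assign each point to one that covers it. This defines the *optimal clusters*.

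An online algorithm *with radius $\rho\ge1$* knows neither $n$ nor $k$. After seeing $p_t$ it may open centers, and some open center must then be within distance $\rho$ of $p_t$. Centers are never moved or closed. The algorithm is *$\alpha$-competitive* if it opens at most $\alpha k$ centers on every stream. For randomized algorithms the stream is fixed in advance and we count the expected number of centers. Online unit covering is the case $\rho=1$.

Any algorithm can be made *lazy* at no extra cost. We simulate it, and actually open one of its centers only when an arriving point is uncovered. A lazy algorithm opens at most one center per arrival.

### 2.2 Independent Sets and Independent Sequences

**Definition 1** (as in [Lin et al., 2026]). A set $\Gamma\subseteq X$ is a *$\lambda$-independent center set* of $X$ if its points are at pairwise distance greater than $\lambda$ and every point of $X$ is within distance $\lambda$ of $\Gamma$.

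**Lemma 1** ([Lin et al., 2026]). *Let $\Gamma$ be a $\lambda$-independent center set of $S$. If $\lambda=2$, then $|\Gamma|\le k$ in any norm. If $\lambda=\sqrt{2+2/h}$ for an integer $h\ge1$, then $|\Gamma|\le hk$ in the Euclidean norm.*

*Proof.* The first claim follows from the triangle inequality. For the second, any $x_0,\dots,x_h\in B(0,1)$ satisfy
$$\sum_{i<j}\|x_i-x_j\|^2=(h+1)\sum_i\|x_i\|^2-\Big\|\sum_i x_i\Big\|^2\le(h+1)^2 .$$
Hence some pair has squared distance at most $2+2/h$. ∎

The leader algorithm with radius $\sqrt{2+2/h}$ is therefore $h$-competitive. To go below $\sqrt2$, we compare a new point with an average of its predecessors.

**Definition 2.** For a nonempty sequence $\sigma=(q_1,\dots,q_t)$, put
$$c_1=q_1,\qquad c_{i+1}=c_i+\tfrac{2}{i+3}(q_{i+1}-c_i).$$
Its *center* is $c(\sigma)=c_t$. The sequence is *$h$-independent* if $\|q_{i+1}-c_i\|^2>1+1/h$ for all $i<t$.

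**Lemma 2.** *An $h$-independent sequence contained in a unit ball has length at most $4h+1$.*

*Proof.* Let the ball be $B(0,1)$, and put $\varepsilon=1/h$ and $y_i=\|c_i\|^2+\varepsilon$. With $\alpha=2/(i+3)$,
$$\|c_{i+1}\|^2=(1-\alpha)\|c_i\|^2+\alpha\|q_{i+1}\|^2-\alpha(1-\alpha)\|q_{i+1}-c_i\|^2 .$$
It follows that $y_{i+1}\le(1-\alpha)y_i+\alpha^2(1+\varepsilon)$.

We claim that $y_i\le4(1+\varepsilon)/(i+3)$. This holds for $i=1$, and inductively
$$y_{i+1}\le\frac{4(1+\varepsilon)(i+2)}{(i+3)^2}\le\frac{4(1+\varepsilon)}{i+4}.$$
Since $y_t\ge\varepsilon$, we get $t+3\le4(h+1)$. ∎

## 3 Randomized Online Algorithms from Independent Sequences

If the optimal cluster of each point were revealed, Lemma 2 would let us serve a cluster with $O(h)$ centers. In this section we first show that not knowing the clusters costs only logarithmic factors. We then reduce the radius to $1$.

### 3.1 A Dimension-Free Trade-off

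The algorithm has two stages, which run side by side.

**1) Weighting stage.** We keep weighted sequences of input points, starting with the empty sequence of weight $1$. When $p$ arrives, let $A(p)$ be the set of stored nonempty sequences $\sigma$ with $\|p-c(\sigma)\|^2\le1+1/h$. If $w(A(p))\ge1$, nothing changes. Otherwise we *flag* $p$. If $p$ is the $s$-th flagged point, we do the following:

- double the weight of every sequence in $A(p)$;
- for every previously stored $\sigma\notin A(p)$ of length at most $4h$, including the empty one, also store its extension $\sigma p$ with weight $w(\sigma)/(s+1)^2$.

**2) Rounding stage.** We open every flagged point, and we open the centers $c(\sigma)$ at random according to their weights, as specified in Lemma 4.

**Lemma 3.** *The number $M$ of flagged points is $O(hk\log(2hk))$, and the total weight is at most $2(M+1)$.*

*Proof.* Let $W_s$ be the total weight after $s$ flags. Then $W_0=1$ and $W_s\le(1+(s+1)^{-2})W_{s-1}+1$. As $\sum_{s\ge1}(s+1)^{-2}<\ln2$, we get $W_M\le2(M+1)$. Only weights below $1$ are doubled, so no individual weight exceeds $2$.

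For each optimal cluster $j$ we follow one stored sequence $\sigma_j$, initially empty. Suppose a point $p$ of cluster $j$ is flagged.

- If $\sigma_j\in A(p)$, then the weight of $\sigma_j$ doubles.
- Otherwise $\sigma_jp$ is an $h$-independent sequence in $B(o_j,1)$. By Lemma 2 it is short enough to be stored, and we replace $\sigma_j$ by it. This divides the followed weight by at most $(M+1)^2$.

Let the two cases occur $a_j$ and $b_j$ times. Lemma 2 gives $b_j\le4h+1$. Points of other clusters never decrease a weight, so $2^{a_j}(M+1)^{-2b_j}\le2$. Therefore
$$M=\sum_j(a_j+b_j)\le k\big(1+(4h+1)(1+2\log_2(M+1))\big)\le16hk\log_2(M+1),$$
which implies the bound on $M$. ∎

We state the rounding in a form that also allows the centers to be shifted.

**Lemma 4.** *Fix any norm, a distribution $\nu$ on $\mathbb R^d$, and $\theta\in(0,1]$. Suppose a deterministic online procedure keeps nondecreasing weights of total at most $W$ on finitely many candidate points, and flags at most $M$ arrivals. Suppose also that, after each unflagged arrival $p$ is processed, the candidates $c$ with*
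$$\Pr_{g\sim\nu}\big[\|p-c-g\|\le\rho\big]\ge\theta$$
*have total weight at least $1$. Then some online algorithm with radius $\rho$ opens at most $M+1+2\theta^{-1}W\ln(n+1)$ centers in expectation.*

*Proof.* Give each candidate an independent unit-rate Poisson process on $[0,\infty)$, and mark its events with independent samples from $\nu$. Put $L_t=2\theta^{-1}\ln(t+1)$.

After the weights are updated for $p_t$, make sure that $c+g$ is open for every candidate $c$ and every mark $g$ of its process in $[0,L_tw(c)]$. These intervals only grow, so this rule opens at most $L_nW$ centers in expectation. In addition, open $p_t$ if it is flagged or still uncovered.

The weights do not depend on the random choices. For an unflagged $p_t$, the number of marks that cover it is therefore Poisson with mean at least $\theta L_t$. It is zero with probability at most $(t+1)^{-2}$, and these probabilities sum to less than $1$. ∎

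**Theorem 1.** *For every integer $h\ge1$, there is a randomized online algorithm with radius $\sqrt{1+1/h}$ and competitive ratio $O(h\log(2hk)\log n)$ in every dimension. For fixed $h$ it uses polynomially many arithmetic operations in expectation.*

*Proof.* Apply Lemma 4 to the candidates $c(\sigma)$, with $\nu$ concentrated at $0$ and $\theta=1$, and use Lemma 3. At most $(M+1)^{4h+1}$ sequences are stored. ∎

### 3.2 Removing the Excess Radius

**Definition 3.** Let $\delta,\theta\in(0,1]$. A finitely supported distribution $\nu$ is a *$(\delta,\theta)$-shift for radius $\rho$* if
$$\Pr_{g\sim\nu}\big[\|x-g\|\le\rho-\delta\big]\ge\theta\qquad\text{whenever }\|x\|\le1+\delta .$$

A shift lets a center that narrowly misses a point cover it with room to spare, without knowing where the point is.

**Lemma 5.** *The uniform distribution on $\{\pm\frac1{4d}\}^d$ is a $(\frac1{64d},\frac3{32})$-shift for radius $1$ in Euclidean space.*

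*Proof.* Write $g=\xi/(4d)$ with $\xi$ uniform in $\{\pm1\}^d$, so that $\|g\|^2=1/(16d)$. Put $\delta=1/(64d)$. If $\|x\|<1/2$, then always $\|x-g\|\le3/4\le1-\delta$.

Now let $1/2\le\|x\|\le1+\delta$. We have $\mathbb E\langle x,\xi\rangle^2=\|x\|^2$ and $\mathbb E\langle x,\xi\rangle^4\le3\|x\|^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr\big[\langle x,\xi\rangle\ge\tfrac12\|x\|_2\big]\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.\tag{1}$$
On this event $2\langle x,g\rangle\ge1/(8d)$, and so
$$\|x-g\|^2\le(1+\delta)^2-\tfrac1{8d}+\tfrac1{16d}=(1-\delta)^2 .\qquad∎$$

**Theorem 2.** *Euclidean online unit covering has a randomized $O(d\log(dk)\log n)$-competitive algorithm.*

*Proof.* Run the weighting stage with $h=32d$. Every $\sigma\in A(p)$ satisfies $\|p-c(\sigma)\|\le\sqrt{1+1/h}\le1+1/(64d)$. Lemma 4 thus applies with $\rho=1$ and the shift of Lemma 5, and Lemma 3 bounds the cost. ∎

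## 4 Deterministic Online Covering with a Polynomial Ratio

The bound of Theorem 2 grows with the stream. In this section we remove both $\log k$ and $\log n$, together with the randomness. Like the polynomial-time algorithm of Lin et al., ours uses independent center sets at two scales. A coarse set locates the optimal balls, and a fine set supplies the candidates. The argument works in any norm that has a $(\delta,\theta)$-shift $\nu$ for radius $\rho$.

The coarse set $\Gamma$ is a $2$-independent center set of the stream, built greedily. The fine set $\Lambda$ is a fixed $(\delta/2)$-independent center set of $\mathbb R^d$. Balls of radius $\delta/4$ about the points of $\Lambda$ are disjoint. Comparing volumes, every $a\in\mathbb R^d$ satisfies
$$|\Lambda\cap B(a,6)|\le(1+24/\delta)^d\le m:=(25/\delta)^d .\tag{2}$$

The points of $\Lambda$ carry weights $w$, initially zero. For $e\in\Lambda$, put $N(e)=\Lambda\cap B(e,1+\delta)$. We call $e$

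- *active* if it is within distance $6$ of $\Gamma$, and
- *secured* if it is within distance $\rho-\delta$ of an open center.

Define the potential
$$\Phi=\frac1m\sum_{e\text{ active, not secured}}m^{\,w(N(e))},$$
and let $J=\lceil\theta^{-1}\ln m\rceil$.

For a finitely supported $\Delta:\Lambda\to\mathbb R_{\ge0}$ of total at most $1$, the operation $\mathrm{Raise}(\Delta)$ adds $\Delta$ to $w$ and opens at most $J$ centers, chosen so that $\Phi$ does not increase. Lemma 7 shows that such centers exist.

> **Algorithm 1: processing an arriving point $p$**
>
> 1. If $p$ is at distance greater than $2$ from every point of $\Gamma$, add $p$ to $\Gamma$. Then call $\mathrm{Raise}(\Delta)$ with $\Delta=1/m$ on $\Lambda\cap B(p,4)$ and $\Delta=0$ elsewhere.
> 2. Choose $e\in\Lambda$ with $\|p-e\|\le\delta/2$, by a fixed rule.
> 3. While $w(N(e))<1$, call $\mathrm{Raise}(\Delta)$ with $\Delta=w$ on $N(e)$ and $\Delta=0$ elsewhere.
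> 4. If $e$ is not secured, open a center at $e$.

Each $\Delta$ has total at most $1$, by (2) in Step 1 and by the loop condition in Step 3.

**Lemma 6.** *Algorithm 1 calls $\mathrm{Raise}$ at most $k(2+\log_2m)$ times.*

*Proof.* Step 1 makes $|\Gamma|\le k$ calls, by Lemma 1.

For each $j$, fix $c_j\in\Lambda$ with $\|c_j-o_j\|\le\delta/2$. Let $p$ belong to cluster $j$. After Step 1, some $a\in\Gamma$ is within distance $2$ of $p$. Then $\|c_j-a\|\le3+\delta/2\le4$, so $w(c_j)\ge1/m$. Moreover,
$$\|c_j-e\|\le\|c_j-o_j\|+\|o_j-p\|+\|p-e\|\le1+\delta ,$$
so $c_j\in N(e)$.

Each iteration of Step 3 for a point of cluster $j$ therefore starts with $1/m\le w(c_j)<1$ and doubles $w(c_j)$. Weights never decrease, so cluster $j$ causes at most $1+\log_2m$ iterations over the whole stream. ∎

**Lemma 7.** *Every call to $\mathrm{Raise}$ can be carried out.*

*Proof.* Consider $J$ independent trials. Each trial selects $c\in\Lambda$ with probability $\Delta(c)$, and selects nothing with the remaining probability. If it selects $c$, it draws $g\sim\nu$ and opens $c+g$.

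Fix an active, unsecured $e$, and put $x=\Delta(N(e))$. By Definition 3, each trial secures $e$ with probability at least $\theta x$. The expected new contribution of $e$ to $\Phi$ is thus its old contribution multiplied by at most
$$m^x(1-\theta x)^J\le\exp\big(x(\ln m-\theta J)\big)\le1 .$$
Summing over $e$, the expected new potential is at most the old one. There are finitely many outcomes, so we can deterministically choose one that does not increase $\Phi$. ∎

**Theorem 3.** *Suppose a norm on $\mathbb R^d$ has a $(\delta,\theta)$-shift for radius $\rho$. Then Algorithm 1 has radius $\rho$ and competitive ratio*
$$O\big(\theta^{-1}d^2\log^2(2/\delta)\big).$$
*There is also a randomized algorithm with radius $\rho$ and ratio $O(\theta^{-1}d\log(2/\delta)\log n)$.*

*Proof.* After Step 4 the point $e$ is secured. Hence $p$ is within distance $\rho-\delta+\delta/2\le\rho$ of an open center.

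We next count the centers opened in Step 4. Positive weights occur only within distance $4$ of $\Gamma$, and $1+\delta\le2$. An inactive $e$ therefore has $w(N(e))=0$. Adding a point to $\Gamma$ activates at most $m$ points by (2), and so increases $\Phi$ by at most $1$. No other operation increases $\Phi$, so its total increase is at most $k$.

When Step 4 opens a center, $e$ is active and unsecured, and $w(N(e))\ge1$. Securing $e$ then lowers $\Phi$ by at least $1$. Since $\Phi$ starts at zero and stays nonnegative, Step 4 opens at most $k$ centers. By Lemma 6, the total number of centers is at most
$$k\big(J(2+\log_2m)+1\big)=O(k\,\theta^{-1}\log^2m).$$

For the randomized algorithm, perform only the weight updates of Algorithm 1, which do not depend on the open centers. The total weight is at most $k(2+\log_2m)$. After Step 3 we have $w(N(e))\ge1$, and every $c\in N(e)$ satisfies $\Pr[\|p-c-g\|\le\rho]\ge\theta$. Lemma 4 applies with $M=0$. ∎

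Our main result follows.

**Theorem 4.** *Online unit covering in Euclidean $\mathbb R^d$ has a deterministic $O(d^2\log^2d)$-competitive algorithm and a randomized $O(d\log d\log n)$-competitive algorithm.*

*Proof.* Apply Theorem 3 with $\rho=1$ and the shift of Lemma 5. ∎

## 5 Lower Bounds

We first extend the bound $d+1$ of Dumitrescu et al. [2020] to randomized algorithms. We use the following fact:

$(\ast)$ For any $d$ or fewer vectors $v_i\in\mathbb R^d$, some unit vector $u$ has $\langle u,v_i\rangle\le0$ for all $i$.

If the vectors form a basis, solve $\langle u,v_i\rangle=-1$ and normalize. Otherwise take $u$ orthogonal to their span.

**Theorem 5.** *Every randomized algorithm for Euclidean online unit covering has competitive ratio at least $d+1$.*

*Proof.* Fix $\varepsilon>0$. Set $z_1=0$, $\eta_1=1/2$ and
$$\eta_{t+1}=\min\{\eta_t/2,\ (\varepsilon\eta_t/(8d))^2\}.$$
Obtain $z_{t+1}$ from $z_t$ by adding an independent uniform number in $[0,\eta_t/2]$ to the first coordinate. In stage $t=1,\dots,d+1$, present an $\eta_t$-independent center set of $B(z_t,1-\eta_t)$. Each of these balls contains the preceding one, so $k=1$.

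Stage 1 forces a center. Suppose at most $d$ centers are open after stage $t$, and write $z=z_{t+1}$ and $\eta=\eta_{t+1}$. Conditioned on the past, the probability that one of them is within distance $2\sqrt\eta$ of $z$ is at most $d\cdot4\sqrt\eta/(\eta_t/2)\le\varepsilon$.

If none is, use $(\ast)$ to choose $u$ with $\langle u,c-z\rangle\le0$ for every open center $c$. The point $x=z+(1-\eta)u$ then satisfies
$$\|x-c\|^2>(1-\eta)^2+4\eta=(1+\eta)^2$$
for every such $c$. Stage $t+1$ contains a point within distance $\eta$ of $x$, and that point forces a new center.

The expected cost is thus at least $(d+1)(1-d\varepsilon)$. The random stream is independent of the algorithm, so some fixed stream attains this bound. Now let $\varepsilon\to0$. ∎

The next bound uses short streams. They are regular simplices, the extremal configurations of Lemma 1.

**Theorem 6.** *Let $h\in[2,\infty]$, and suppose $n=\lfloor\min\{h/2,\ d/(16\ln(2d))\}\rfloor\ge1$. Every randomized algorithm with radius $\rho=\sqrt{1+1/h}$ opens at least $n/2$ centers in expectation on some stream of $n$ points with $k=1$.*

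*Proof.* Assume the algorithm is lazy. Put $p_1=0$. Given $p_1,\dots,p_t$ with mean $\mu_t$, let
$$p_{t+1}=\mu_t+Ru,\qquad R^2=1+1/t,$$
where $u$ is a uniform unit vector in the space $V$ orthogonal to the affine hull of $p_1,\dots,p_t$. By induction, $p_1,\dots,p_t$ form a regular simplex with side $\sqrt2$ and squared circumradius $1-1/t$. In particular $k=1$.

Let $t<n$, let $c$ be an open center, and let $v$ be the projection of $c-\mu_t$ onto $V$. If $c$ covers $p_{t+1}$, then $\|Ru-v\|\le\rho<R$. Hence $v\ne0$ and
$$\Big\langle u,\frac v{\|v\|}\Big\rangle\ge\frac{R^2-\rho^2+\|v\|^2}{2R\|v\|}\ge\sqrt{1-\rho^2/R^2}\ge\frac1{2\sqrt t}.$$
The last step uses $1/h\le1/(2t)$ and $R^2\le2$.

On the unit sphere of $\mathbb R^D$, a cap $\{u:u_1\ge\tau\}$ with $0\le\tau<1$ has measure at most $e^{-D\tau^2/2}$ [Ball, 1997, Lemma 2.2]. Here $D=d-t+1\ge d/2$, so $c$ covers $p_{t+1}$ with probability at most $e^{-d/(16t)}\le1/(2d)$. At most $t\le d$ centers are open. Each arrival therefore forces a new center with probability at least $1/2$. ∎

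The linear dependence on $h$ in Theorem 1 is thus necessary, up to logarithmic factors. Taking $h=\infty$ gives radius $1$. For streams of length at most $d^C$, with $C\ge1$ fixed, the optimal randomized ratio then lies between $\Omega(d/\log d)$ and $O(d\log^2d)$.

## 6 Conclusion

We have shown that Euclidean online unit covering has a competitive ratio polynomial in the dimension. Independent sequences give a nearly optimal trade-off between the radius and the number of centers. A random shift removes an excess radius of order $1/d$ at a constant-factor cost. Combining the shift with independent center sets at two scales lowers the deterministic ratio from $O(1.321^d)$ to $O(d^2\log^2d)$.

Two questions remain. Is a ratio nearly linear in $d$ attainable on streams of arbitrary length? Is a polynomial ratio attainable in polynomial time?

## A Polynomial Ratios under $\ell_p$ Norms

**Theorem 7.** *Online unit covering has deterministic competitive ratio $O_p(d^2\log^2d)$ under $\ell_p$ for $1<p<\infty$, and $O(d^3\log^2d)$ under $\ell_1$. Under any norm, radius $1+\varepsilon$ with $0<\varepsilon\le1$ admits ratio $O(d^2\log^2(2/\varepsilon))$.*

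*Proof.* By Theorem 3, it suffices to exhibit a shift in each case. For the last claim, the point mass at $0$ is an $(\varepsilon/2,1)$-shift for radius $1+\varepsilon$.

In the other two cases we will have $\|g\|\le1/4$ and $\delta\le1/4$, so only $\|x\|\ge1/2$ needs attention.

For $\ell_1$, let $g$ be uniform among the $2d$ signed coordinate vectors of length $1/(2d)$. Some coordinate of $x$ has absolute value at least $1/(2d)$, so one choice of $g$ lowers the norm by $1/(2d)$. This gives a $(\frac1{4d},\frac1{2d})$-shift.

For $1<p<\infty$, put $q=\min\{p,2\}$ and $K=\max\{1,p-1\}$. The smoothness inequalities for $\ell_p$ (see [Ball et al., 1994]) state that
$$\|x+g\|^q+\|x-g\|^q\le2\|x\|^q+2K\|g\|^q .$$
Let $f$ have dual norm $1$ and satisfy $\langle f,x\rangle=\|x\|$. Convexity gives $\|x+g\|^q\ge\|x\|^q+q\|x\|^{q-1}\langle f,g\rangle$. Hence
$$\|x-g\|^q\le\|x\|^q-q\|x\|^{q-1}\langle f,g\rangle+2K\|g\|^q .$$

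Take $g$ uniform in $\{\pm s\}^d$, where
$$s=(8Kd^{\,q+1/2})^{-1/(q-1)},\qquad\delta=\frac{s}{16\sqrt d}.$$
Then $\|g\|\le sd\le1/8$ and $2K\|g\|^q\le s/(4\sqrt d)$. Also $q\|x\|^{q-1}\ge q2^{1-q}\ge1$.

Since $\|f\|_2\ge d^{-1/2}$, inequality (1) applied to $f$ shows that $\langle f,g\rangle\ge s/(2\sqrt d)$ with probability at least $3/32$. In that event
$$\|x-g\|^q\le(1+\delta)^q-4\delta\le(1-\delta)^q .$$
The last step holds because $(1+\delta)^q-(1-\delta)^q\le2q\delta$, by concavity of $t^{q-1}$. We thus have a $(\delta,3/32)$-shift with $\log(1/\delta)=O_p(\log d)$. ∎

## B The Optimal Ratio under an Arbitrary Norm

For a norm on $\mathbb R^d$, let $\kappa$ be the least integer $j\ge1$ such that $j$ unit balls cover $B(0,1+4^{-j})$. It is finite because $B(0,2)$ is compact.

We also have $\kappa\ge d+1$. Indeed, given at most $d$ centers, $(\ast)$ provides a nonzero linear functional that is nonpositive on all of them. Its maximizer over $B(0,r)$ is uncovered for every $r>1$.

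**Theorem 8.** *Under every norm, the optimal deterministic competitive ratio of online unit covering is at least $\kappa$ and at most $O(d^2\kappa^3)=O(\kappa^5)$.*

*Proof.* For the upper bound, let the unit balls about $g_1,\dots,g_\kappa$ cover $B(0,1+\eta)$, where $\eta=4^{-\kappa}$. With $\delta=\eta/3$ we have $(1-\delta)(1+\eta)\ge1+\delta$. The uniform distribution on the points $(1-\delta)g_i$ is therefore a $(\delta,1/\kappa)$-shift for radius $1$, and Theorem 3 applies.

The lower bound is a quantitative form of the adversary of Dumitrescu et al. [2020]. We maintain that at least $t$ centers are open and that
$$p_1,\dots,p_t\in B(z_t,\ 1-2\cdot4^{-t}),$$
starting from $p_1=z_1=0$.

Suppose fewer than $\kappa$ centers are open. Then $t\le\kappa-1$, and the minimality of $\kappa$ yields an uncovered point $p_{t+1}\in B(z_t,1+4^{-t})$. Present it, which forces a new center, and set
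$$z_{t+1}=z_t+\frac{\frac32\,4^{-t}}{1+4^{-t}}\,(p_{t+1}-z_t).$$
The earlier points and $p_{t+1}$ are all within distance $1-\frac12 4^{-t}=1-2\cdot4^{-(t+1)}$ of $z_{t+1}$, so the invariant is preserved. The process ends with at least $\kappa$ open centers on a stream with $k=1$. ∎

A family of norms therefore admits a deterministic ratio polynomial in $d$ if and only if $\kappa$ is polynomial in $d$.
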